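# Repeated Thinning and Harvesting in Density-Dependent Stochastic Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thinning-and-harvesting theorem of Helmes and Stockbridge is extended from one prescribed thinning to any number of thinnings whose intensities the manager chooses. Tree size is a diffusion with unattainable boundaries whose coefficients depend on stand density. Each further thinning has a fixed cost, and interventions after the first take place above a merchantable size. The main assumption is that the logarithmic derivative of the increasing fundamental solution is nondecreasing and convex in the density. For every continuous nonnegative price function meeting a growth condition and a profitability condition, the Wicksell value is the maximum of an explicit function of finitely many levels and densities. After the first thinning it is optimal to act at an increasing sequence of sizes. The convexity assumption cannot be dropped. The Faustmann problem is solved when, in addition, instantaneous rotations are impossible or unprofitable and either the land value satisfies a bound or the price satisfies a concavity condition. The first thinning may need a lower as well as an upper trigger, which corrects the formulas of Helmes and Stockbridge.

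**Keywords.** stochastic forest models, repeated thinning, density dependence, Wicksell, Faustmann, impulse control.

## 1 Introduction

Let $X(t)$ be the size of a representative tree in an even-aged stand. A newly planted stand evolves according to

$$dX(t)=\mu_*(X(t))\,dt+\sigma_*(X(t))\,dW(t),\qquad X(0)=x_{new}>0,\tag{1.1}$$

until it is first thinned at a time $\theta$. This thinning pays $g_1(X(\theta-))$ and leaves a stand of density $\bar y$ whose size has a given law $\pi$. From then on,

$$dX(t)=\mu(X(t),Y(t))\,dt+\sigma(X(t),Y(t))\,dW(t),\tag{1.2}$$

where $Y(t)$ is the current density. Whenever the size is at least a merchantable level $x_c$, the manager may lower the density from $y$ to any admissible $m<y$, or harvest the stand ($m=0$). These operations leave $X$ unchanged and pay

$$G(x,y,m)=\begin{cases}(y-m)p(x)-c,&m>0,\\ y\,p(x)-c_0,&m=0.\end{cases}$$

Here $p(x)$ is the price of a tree, and $c$ and $c_0$ are fixed costs. Let $\tau_1\le\tau_2\le\cdots$ be the times of these operations and $Y_1>Y_2>\cdots$ the densities they leave, with $Y_0=\bar y$. For a discount rate $\alpha>0$, the Wicksell problem is to maximize

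$$E\Big[e^{-\alpha\theta}g_1(X(\theta-))+\sum_{j\ge1}e^{-\alpha\tau_j}G(X(\tau_j),Y_{j-1},Y_j)\Big].\tag{1.3}$$

In the Faustmann problem the stand is replanted at $x_{new}$ after every harvest, and the payoffs of all cycles are added. Denote the two values by $V^w$ and $V^f$.

Helmes and Stockbridge [9] study the case in which $\bar y$ is the only admissible density, so that the first thinning is followed directly by the harvest. Their Theorems 2.3, 2.6 and 3.1 express $V^w$ and $V^f$ as maxima over one thinning level and one harvest level, with no concavity assumption on the payoffs. Their post-thinning state does not depend on the size at which the stand was thinned, and this separates the two decisions.

With repeated thinning the separation is lost. Each thinning passes the current size on to a new diffusion, chosen by the manager. The new stand may then start above its own threshold, and the usual bound by a multiple of the increasing fundamental solution $\psi_y$ need not be attained. We show that this does not happen along an optimal path if $\psi_y'/\psi_y$ is nondecreasing and convex in $y$. Under this assumption, and the regularity, growth and profitability conditions of Section 1.1, the results are as follows.

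* Theorem 2.4 solves the Wicksell problem for an arbitrary compact set of densities and with no shape assumption on $p$. After the first thinning, an optimal policy acts finitely often, at increasing deterministic sizes. The ordering constraints may be left out of the resulting optimization problem.
* Corollary 2.7 treats an interval of densities with $c=0$, assuming smooth dependence on $y$. The value of the thinned stand is then given by one first-order differential equation.
* Theorem 3.1 solves the Faustmann problem when instantaneous rotations are impossible or unprofitable and one of two further hypotheses holds. One bounds the land value and is void for a single density. The other is a concavity condition on $p$.

The convexity assumption holds for the mean-reverting model of [9] over a range of parameters that includes those used there (Section 2.5). It cannot be dropped (Appendix A). Our formulas also contain a lower trigger for the first thinning. It is absent from [9], and Sections 2.5 and 3.2 show that the theorems there can fail without it.

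Stochastic rotation problems without thinning go back to Miller and Voltaire [13], Clarke and Reed [6], Willassen [18] and Sødal [16]. Threshold results for impulse control or multiple stopping of one given process include Alvarez [1], Carmona and Dayanik [4], Christensen and Salminen [5] and, for the long-term average criterion, Helmes, Stockbridge and Zhu [10]. Loisel [12] considers density-dependent thinning with deterministic growth and catastrophic risk.

The closest work we know with a monotone control acting on the dynamics concerns investment. Koch and Vargiolu [11] treat an Ornstein–Uhlenbeck price. Ekström, Kitapbayev, Milazzo and Tolonen-Weckström [8] treat a filtering diffusion; see also [17]. In [8] and [11] the diffusion is specific, the reward is affine, and there is no fixed cost. A boundary is obtained from a differential equation and is verified once it is known to be monotone. One sufficient condition for monotonicity in [8] is a convexity condition on the exponent of the fundamental solution. The ordering result below covers general diffusions, general prices and fixed costs.

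We borrow the comparison of a reward with a fundamental solution from [2, 9], the concave-majorant argument of Lemma 2.3 from Dayanik and Karatzas [7], and the reduction of the Faustmann problem to one cycle from [9, 18]. Hypothesis (II) below is related to the conditions in [1]. Our comparison of three densities is in the spirit of Scarf's $K$-convexity [15] and the comparative statics of Quah and Strulovici [14].

Section 2 treats one cycle and Section 3 treats the rotation problem. Appendix A examines the role of convexity, and Appendix B verifies it for the mean-reverting model.

### 1.1 Detailed Formulation

The admissible densities form a compact set $\mathcal Y\subset(0,\infty)$ with least element $\underline y$ and greatest element $\bar y$. The law $\pi$ is carried by $(0,x_c]$. The coefficients in (1.1) and (1.2) are jointly continuous for $x>0$, and the volatilities are positive. For (1.1), and for (1.2) with each fixed density, $\infty$ is a natural boundary and $0$ is a natural or entrance-not-exit boundary.

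For each of these diffusions, with generator $\mathcal L$, consider the equation $\mathcal Lf=\alpha f$. Let $\psi_*$ and $\varphi_*$ be its increasing and decreasing fundamental solutions for (1.1). Let $\psi_y$ be the increasing one for density $y$. Normalize so that

$$\psi_*(x_{new})=\varphi_*(x_{new})=1,\qquad \psi_y(x_c)=1.$$

We assume that $\psi_y(x)$ and $\psi_y'(x)$ are jointly continuous in $(x,y)$.

We use the following standard facts [3, II.1.10]. Each increasing solution $\psi$ has $\psi'>0$ and $\psi(\infty)=\infty$, while $\varphi_*(0+)=\infty$ and $\varphi_*(\infty)=0$. The hitting time $T_u$ of $u$ satisfies

$$E_x[e^{-\alpha T_u}]=\psi(x)/\psi(u),\qquad x\le u.\tag{1.4}$$

By Itô's formula, a discounted fundamental solution evaluated along its own diffusion is a nonnegative local martingale.

A policy for one cycle consists of stopping times $\theta=\tau_0\le\tau_1\le\cdots$, of $\mathcal F_{\tau_j}$-measurable densities $Y_j\in\mathcal Y\cup\{0\}$, and of a weak solution of (1.1)–(1.2) with $Y=Y_j$ on $[\tau_j,\tau_{j+1})$. The filtration may be larger than that of $X$. The size $X(\theta)$ is drawn from $\pi$ independently of the past. For $j\ge1$ we require $Y_j<Y_{j-1}$ and $X(\tau_j)\ge x_c$ on $\{\tau_j<\infty\}$.

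The harvest time $\eta$ is the time at which the density becomes $0$, and it ends the cycle. If there is no such time, $\eta=\infty$. Terms belonging to infinite times are zero. Put

$$\Psi=\int\psi_{\bar y}\,d\pi,\qquad \rho_y=\psi_y'/\psi_y .$$

**Condition 1.1.** *The payoffs satisfy the following.*

(a) *$g_1$ is continuous and nondecreasing on $[0,\infty)$, $p$ is continuous and nonnegative on $[x_c,\infty)$, $c>0$ and $c_0\ge0$.*

(b) *$\underline y\,p(x^\circ)>c_0$ for some $x^\circ\ge x_c$, and $g_1(u)+\Psi(\bar yp(v)-c_0)/\psi_{\bar y}(v)>0$ for some $u\ge x_{new}$ and $v\ge x_c$.*

(c) *$g_1/\psi_*$ and $p/\psi_{\underline y}$ tend to $0$ at $\infty$.*

**Condition 1.2.** *For each $x\ge x_c$, the map $y\mapsto\rho_y(x)$ is nondecreasing and convex on $\mathcal Y$.*

Convexity on $\mathcal Y$ means that successive difference quotients are nondecreasing. By (1.4), $\rho_y(x)\,dx$ is the discounting incurred while the trees grow from $x$ to $x+dx$. Condition 1.2 thus says that crowding delays growth, and that it does so at a nondecreasing rate. Its monotonicity part gives

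$$1\le\psi_m\le\psi_y\quad\text{and}\quad \psi_y/\psi_m\text{ nondecreasing on }[x_c,\infty),\qquad m\le y.\tag{1.5}$$

The model of [9], with positive volatility and the boundary behavior above, corresponds to $\mathcal Y=\{1\}$, $x_c=x_{max}$, $p=g_2-g_2(0)$ and $c_0=-g_2(0)$. Condition 1.1 then follows from the assumptions of [9], and Condition 1.2 is void. Harvests below $x_c$, which [9] permits, are discussed in Remark 2.5.

## 2 The Wicksell Single-Cycle Problem

### 2.1 Schedules

We first study the stand after its first thinning. With Section 3 in mind, let the harvest pay $yp(x)+\ell$, where $\ell\ge-c_0$ is fixed. The Wicksell problem has $\ell=-c_0$.

A *schedule* from $y$ is a list $s=(u_1,y_1;\dots;u_k,y_k;v)$ with $k\ge0$, densities $y=y_0>y_1>\dots>y_k$ in $\mathcal Y$, and levels $u_j,v\ge x_c$. It is *ordered* if $u_1<\dots<u_k<v$. Put

$$D_j=\prod_{i=1}^j\frac{\psi_{y_i}(u_i)}{\psi_{y_{i-1}}(u_i)},\qquad q(s)=\frac{D_k}{\psi_{y_k}(v)},$$

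$$J_\ell(s)=\sum_{j=1}^kD_{j-1}\frac{(y_{j-1}-y_j)p(u_j)-c}{\psi_{y_{j-1}}(u_j)}+q(s)\big(y_kp(v)+\ell\big).\tag{2.1}$$

If $s'$ is obtained from $s$ by deleting the first thinning, then

$$J_\ell(s)\,\psi_y(u_1)=(y-y_1)p(u_1)-c+J_\ell(s')\,\psi_{y_1}(u_1).\tag{2.2}$$

An ordered schedule defines a policy: thin to $y_j$ on reaching $u_j$, and harvest on reaching $v$. By (1.4), its expected payoff from a size $x\le x_c$ is $\psi_y(x)J_\ell(s)$. For an unordered schedule, (2.1) is only a formal expression. Define

$$A_\ell(y)=\sup\{J_\ell(s):s\text{ is an ordered schedule from }y\}.$$

Let $K=\sup_{x\ge x_c}p/\psi_{\underline y}$ and $\delta=(\underline yp(x^\circ)+\ell)/\psi_{\bar y}(x^\circ)>0$. Fix $\bar x>x_c$ such that

$$(\bar yp+\ell^+)/\psi_{\underline y}\le\delta/2\quad\text{on }[\bar x,\infty).$$

None of these constants depends on $c$. With $p_0=\inf_{x\ge x_c}p(x)$, we shall assume one of two hypotheses.

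**(I)** For each $x\ge x_c$, the map $y\mapsto\rho_y(x)(p_0+\ell^+/y)$ is nondecreasing on $\mathcal Y$.

**(II)** On $[x_c,\infty)$, $p$ is $C^1$, each $p'/\psi_y'$ is nonincreasing, and $\psi_y'/\psi_m'$ is nondecreasing for $m<y$.

Hypothesis (I) follows from Condition 1.2 when $\ell\le0$, and it is void when $\mathcal Y$ is a singleton.

### 2.2 Optimality of Ordered Schedules

Convexity enters only through the next lemma.

**Lemma 2.1.** *Assume Condition 1.2. Let $y_1>y_2>y_3$ in $\mathcal Y$, let $f_i$ be a positive multiple of $\psi_{y_i}$, and put*

$$S_1=\frac{f_1-f_2}{y_1-y_2},\qquad S_2=\frac{f_2-f_3}{y_2-y_3}.$$

*If $S_1(w)\ge\max\{0,S_2(w)\}$ at some $w\ge x_c$, then $S_1'\ge S_2'$ on $[w,\infty)$.*

*Proof.* By (1.5), $f_1\ge f_2$ on $[w,\infty)$. Write $\rho_i=\rho_{y_i}$ and $\Delta=S_1-S_2$. On this interval,

$$\begin{aligned}\Delta'-\rho_3\Delta&=\frac{(\rho_1-\rho_3)f_1-(\rho_2-\rho_3)f_2}{y_1-y_2}-\frac{(\rho_2-\rho_3)f_2}{y_2-y_3}\\ &\ge f_2\Big(\frac{\rho_1-\rho_2}{y_1-y_2}-\frac{\rho_2-\rho_3}{y_2-y_3}\Big)\ge0.\end{aligned}$$

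Hence $\Delta/\psi_{y_3}$ is nondecreasing. Since $\Delta(w)\ge0$, we get $\Delta\ge0$ and then $\Delta'\ge\rho_3\Delta\ge0$. $\square$

**Theorem 2.2.** *Assume Conditions 1.1 and 1.2, let $\ell\ge-c_0$, and suppose that (I) or (II) holds. For each $y\in\mathcal Y$, the supremum $A_\ell(y)$ is attained by an ordered schedule with levels at most $\bar x$ and with at most $(K\bar y+\ell^+)\psi_{\bar y}(\bar x)/c$ thinnings. For a thinned stand of density $y$ and size $x\le x_c$, this schedule is optimal among all policies, and the value is $A_\ell(y)\psi_y(x)$.*

*Under (I), $A_\ell(y)$ is also the maximum of $J_\ell$ over all schedules from $y$, ordered or not.*

*Proof.* Fix one of the two hypotheses. For a continuous function $f$ on $[x_c,\infty)$, put

$$\Gamma f=f\ \text{ in case (I)},\qquad \Gamma f(x)=\min_{x_c\le z\le x}f(z)\ \text{ in case (II)}.$$

*Step 1: a relaxed recursion.* Starting from $O^0_y\equiv\ell$, define on $[x_c,\infty)$

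$$a_k(y)=\sup_{x\ge x_c}\frac{yp(x)+O^k_y(x)}{\psi_y(x)},\qquad U^k_y=a_k(y)\psi_y-yp,$$

$$O_y^{k+1}=\max\Big\{\ell,\ \sup_{m\in\mathcal Y,\ m\le y}\Gamma U_m^k-c\Big\}.$$

By induction, $a_k$ and $O^k_y$ are nondecreasing in $k$. Also $\delta\le a_k(y)\le Ky+\ell^+$. The upper bound follows by induction from

$$(y-m)p+(Km+\ell^+)\psi_m\le(Ky+\ell^+)\psi_y,$$

which is a consequence of (1.5).

The function $O^k_y$ is nondecreasing in $y$, and in case (II) it is nonincreasing in $x$. In both cases, therefore,

$$U_y^k\ge\Gamma U^k_y\ge O^k_y.\tag{2.3}$$

Call $w$ a *contact point* of $(k,y)$ if $U_y^k(w)=O_y^k(w)$. For such a point,

$$\Gamma U^k_y=U_y^k\quad\text{on }[x_c,w].\tag{2.4}$$

This needs proof only in case (II). There (2.3) shows that $U^k_y(z)\ge U^k_y(w)$ for $z\le w$. The ratio $(U_y^k)'/\psi_y'$ is nondecreasing, so a positive derivative at some $z<w$ would persist up to $w$, which is impossible. Thus $U^k_y$ is nonincreasing on $[x_c,w]$.

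We shall prove the following by induction on $k$.

> $(P_k)$ The function $a_k$ is upper semicontinuous. Each $(k,y)$ has a contact point $w=w_k(y)\le\bar x$ at which one of the following holds:
>
> (H) $U_y^k(w)=\ell$;
>
> (T) $k\ge1$, and $U^k_y(w)=U_m^{k-1}(w)-c$ for some $m<y$ with $w<w_{k-1}(m)$.

Statement $(P_0)$ follows from continuity and the choice of $\bar x$.

*Step 2: thinning beyond the next threshold is dominated.* Assume $(P_j)$ for $j\le k$. We claim that

$$U_y^k(x)\ge\Gamma U^k_m(x)\qquad\text{for }m\le y\text{ and }x\ge w_k(m).\tag{2.5}$$

Only $m<y$ needs proof. Put $w=w_k(m)$, $f_1=a_k(y)\psi_y$, $f_2=a_k(m)\psi_m$ and $S_1=(f_1-f_2)/(y-m)$. Then

$$U^k_y-U^k_m=(y-m)(S_1-p).$$

Since $U_y^k(w)\ge O_y^k(w)\ge O^k_m(w)=U^k_m(w)$, we have $S_1(w)\ge p(w)\ge0$.

Suppose first that $m$ satisfies (T), with target density $n<m$. Put $f_3=a_{k-1}(n)\psi_n$, $S_2=(f_2-f_3)/(m-n)$ and

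$$e=\frac{U_m^k-U_n^{k-1}+c}{m-n}=S_2-p+\frac c{m-n}.$$

We have $e(w)=0$, so $S_2(w)<p(w)\le S_1(w)$. Lemma 2.1 gives $S_1'\ge S_2'$ on $[w,\infty)$.

* In case (I), $e\ge0$ everywhere by (2.3). The function $S_1-p-e$ is nonnegative at $w$ and nondecreasing afterwards. Hence $S_1\ge p$ on $[w,\infty)$.
* In case (II), (2.3) and (2.4) give $e\ge0$ on $[w,w_{k-1}(n)]$, an interval of positive length. Hence $(S_1-p)'(w)\ge e'(w)\ge0$. By (II), $(S_1-p)'/\psi_m'$ is nondecreasing. So $S_1-p$ is nondecreasing on $[w,\infty)$, and again $S_1\ge p$ there.

Suppose next that $m$ satisfies (H). In case (II), $\Gamma U^k_m\le\ell\le U^k_y$ on $[w,\infty)$, as required. In case (I), we have $f_2(w)=mp(w)+\ell>0$ and $f_1(w)\ge yp(w)+\ell$. For $x\ge w$, (1.5) gives

$$\frac{f_1'(x)/y}{f_2'(x)/m}\ge\frac{\rho_y(x)\,(p(w)+\ell/y)}{\rho_m(x)\,(p(w)+\ell/m)}\ge1.$$

The last inequality follows from Condition 1.2 if $\ell\le0$. If $\ell>0$, it follows from (I), Condition 1.2 and $p(w)\ge p_0$. Therefore

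$$\frac{U_y^k-\ell}{y}-\frac{U_m^k-\ell}{m}$$

is nondecreasing on $[w,\infty)$. It is nonnegative at $w$. As $U^k_m\ge\ell$ and $y>m$, we obtain $U^k_y\ge U^k_m$ on $[w,\infty)$. This proves (2.5).

*Step 3: completion of the induction.* For $m\le y$, let

$$\Lambda(x,m,y)=\frac{yp(x)+\Gamma U^k_m(x)-c}{\psi_y(x)}.$$

This function is upper semicontinuous, because it depends continuously and monotonically on $a_k(m)$. By (2.5) and $c>0$,

$$\Lambda(x,m,y)<a_k(y)\qquad\text{if }x\ge w_k(m)\text{ or }m=y.\tag{2.6}$$

Since $a_0\le a_k\le a_{k+1}$, it follows that

$$a_{k+1}(y)=\max\Big\{a_k(y),\ \max_{x_c\le x\le\bar x,\ m\le y}\Lambda(x,m,y)\Big\}.$$

Hence $a_{k+1}$ is upper semicontinuous.

If $a_{k+1}(y)>a_k(y)$, a maximizing pair $(x,m)$ gives a contact point. It satisfies (T), by (2.6) and (2.4).

If $a_{k+1}(y)=a_k(y)$, then $w=w_k(y)$ remains a contact point, because $O^k_y\le O^{k+1}_y\le U^{k+1}_y=U^k_y$. Either $O_y^{k+1}(w)=\ell$, which is (H), or the supremum defining $O^{k+1}_y(w)$ is attained at some $m$ with $\Lambda(w,m,y)=a_k(y)$. In the latter event, (2.6) and (2.4) again give (T). Thus $(P_{k+1})$ holds.

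Following the links (T) until (H) occurs, and using (2.2), we obtain an ordered schedule $s_k$ from $y$ with levels at most $\bar x$ and

$$J_\ell(s_k)=a_k(y).\tag{2.7}$$

*Step 4: an upper bound for all policies.* Let $a=\lim_ka_k$, which is a Borel function, and let $U_y=a(y)\psi_y-yp$. Passing to the limit in (2.3) gives

$$\Gamma U_y\ge\ell,\qquad \Gamma U_y\ge\Gamma U_m-c\quad(m\le y).\tag{2.8}$$

Define $Z(x,0)=0$ and, for $y\in\mathcal Y$,

$$Z(x,y)=\begin{cases}a(y)\psi_y(x),&x\le x_c,\\ yp(x)+\Gamma U_y(x),&x\ge x_c.\end{cases}$$

By (2.8), at every permitted intervention $Z(x,y)$ is at least the payoff plus the new value of $Z$.

Moreover, $Z(\cdot,y)=F_y\circ\psi_y$, where $F_y$ is concave and nondecreasing on $[0,\infty)$ with $F_y(0)=0$. In case (I), $F_y$ is linear. In case (II), $U_y$ is nonincreasing up to some point $t\ge x_c$ and increasing afterwards. The slope $Z_x/\psi_y'$ equals $a(y)$ below $t$, and equals $yp'/\psi_y'\le a(y)$ above $t$. It is therefore nonincreasing, and $F_y$ is concave. A concave function on $[0,\infty)$ that is bounded below is nondecreasing.

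Take any policy starting from $(x,y)$ at time $\tau_0=0$. On $\{\tau_j<\infty,\ Y_j>0\}$, the local martingale property and Fatou's lemma give

$$E\big[e^{-\alpha(\tau_{j+1}-\tau_j)}\psi_{Y_j}(X(\tau_{j+1}))\mid\mathcal F_{\tau_j}\big]\le\psi_{Y_j}(X(\tau_j)).$$

We have $\lambda F_y(z)\le F_y(\lambda z)$ for $0\le\lambda\le1$. Jensen's inequality therefore yields the same estimate with $Z(\cdot,Y_j)$ in place of $\psi_{Y_j}$. By induction and $Z\ge0$, the expected payoff of the first $n$ interventions is at most $Z(x,y)$.

The same argument, applied to $Ky\psi_y(x)$ with all fixed payments omitted, shows that the expected total revenue from timber is finite. Payoffs are thus well defined, and monotone convergence allows $n\to\infty$. For $x\le x_c$, no policy earns more than $a(y)\psi_y(x)$. Together with (2.7), this proves that $a=A_\ell$ and identifies the value.

*Step 5: attainment.* Consider an ordered schedule with $j$ thinnings and levels at most $\bar x$. By (1.5), each $D_i\le1$, and the discount factor of each thinning in (2.1) is at least $1/\psi_{\bar y}(\bar x)$. Hence

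$$J_\ell(s)\le K\bar y+\ell^+-jc/\psi_{\bar y}(\bar x).$$

As $J_\ell(s_k)>0$, the number of thinnings in $s_k$ obeys the stated bound.

Pass to a subsequence along which this number is constant and all levels and densities converge. The limit has $J_\ell=a(y)$, though its inequalities might be weak. If two densities coincided we could delete a thinning, and if two levels coincided we could merge two interventions. Either change saves a fixed cost. After finitely many such changes we would have an ordered schedule with $J_\ell>a(y)$, which is impossible. So the limit is an ordered schedule.

Finally, in case (I), (2.8) reads $U_y\ge\ell$ and $U_y\ge U_m-c$. Induction on the length of $s$ in (2.2) gives $J_\ell(s)\le a(y)$ for every schedule. $\square$

### 2.3 Optimality for the Whole Cycle

For $0<b\le x_{new}\le u$ with $b<u$, put

$$d_-=\frac{\psi_*(u)-\varphi_*(u)}{\varphi_*(b)\psi_*(u)-\psi_*(b)\varphi_*(u)},\qquad d_+=\frac{\varphi_*(b)-\psi_*(b)}{\varphi_*(b)\psi_*(u)-\psi_*(b)\varphi_*(u)}.$$

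These are the expected discount factors for leaving $(b,u)$ through $b$ and through $u$. If $b=0$ or $b=u=x_{new}$, put $d_-=0$ and $d_+=1/\psi_*(u)$. The choice $b=0$ means that there is no lower trigger.

The next lemma is a form of the construction in [7]. We include the short proof to cover entrance boundaries.

**Lemma 2.3.** *Let $h$ be continuous and nondecreasing on $[0,\infty)$ and positive somewhere, with $h/\psi_*\to0$ at $\infty$. For the diffusion (1.1),*

$$\sup_\theta E\big[e^{-\alpha\theta}h(X(\theta))\big]=\max_{0\le b\le x_{new}\le u}\{d_-h(b)+d_+h(u)\}.$$

*Proof.* Regard $H=h^+/\varphi_*$ as a function of $\xi=\psi_*/\varphi_*$. It extends continuously to $[0,\infty)$ with $H(0)=0$, and $H\to\infty$ and $H/\xi\to0$ as $\xi\to\infty$. Let $\beta_1\xi+\beta_0$ support its least concave majorant at $\xi=1$. Then $\beta_1>0$ and $\beta_0\ge0$.

The set on which this line meets $H$ is compact. It meets both $[0,1]$ and $[1,\infty)$, since otherwise a small rotation of the line would give an affine majorant that is lower at $1$. Choose corresponding sizes $b\le x_{new}\le u$. Here $b=0$ is possible only if $\beta_0=0$.

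Since $h\le\beta_1\psi_*+\beta_0\varphi_*$, every stopping time earns at most $\beta_1+\beta_0$. Equality holds at each positive endpoint of $(b,u)$, so the exit time from this interval earns exactly $\beta_1+\beta_0$. $\square$

A *level rule* $(b,u,s)$ makes the first thinning on exit from $(b,u)$ and then follows an ordered schedule $s$ from $\bar y$. Its expected payoff and its expected harvest discount factor are

$$r=d_-g_1(b)+d_+g_1(u)+(d_-+d_+)\Psi J_{-c_0}(s),\qquad Q=(d_-+d_+)\Psi q(s).\tag{2.9}$$

**Theorem 2.4.** *Under Conditions 1.1 and 1.2,*

$$V^w=\max_{0\le b\le x_{new}\le u}\ \max_s\ \big\{d_-g_1(b)+d_+g_1(u)+(d_-+d_+)\Psi J_{-c_0}(s)\big\}.\tag{2.10}$$

*The inner maximum may be taken over all schedules from $\bar y$. It is attained by an ordered schedule, and the resulting level rule is optimal among all policies.*

*Proof.* Take any $\ell$ for which Theorem 2.2 applies, and let the harvest pay $yp+\ell$. Condition on the history at $\theta$, including the draw from $\pi$. By Theorem 2.2, the payoff of the cycle is at most $E[e^{-\alpha\theta}h_\ell(X(\theta-))]$, where

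$$h_\ell=g_1+\Psi A_\ell(\bar y).$$

An optimal ordered schedule gives equality. Condition 1.1 allows us to apply Lemma 2.3 to $h_\ell$. Since $J_\ell=J_{-c_0}+(\ell+c_0)q$, the value of the cycle is

$$\max_{\text{level rules}}\{r+(\ell+c_0)Q\}.\tag{2.11}$$

For $\ell=-c_0$, hypothesis (I) holds automatically, and the theorem follows. $\square$

**Remark 2.5.** Suppose that $p$ is also defined below $x_c$ and that

$$yp(x)+\ell\le A_\ell(y)\psi_y(x)\qquad(x<x_c,\ y\in\mathcal Y).\tag{2.12}$$

Then $Z$ dominates the harvest payoff at all sizes. Theorem 2.2 and (2.11) therefore remain true when harvesting is permitted at every size. In the Wicksell problem, (2.12) holds if $\bar yp\le c_0$ below $x_c$. This is implied by the assumptions of [9].

**Remark 2.6.** With one density and $b=0$, the expression in (2.10) is the one in [9, (2.9)]. The lower trigger can be omitted if $h_\ell/\psi_*$ attains its supremum over $(0,\infty)$ at some $u\ge x_{new}$.

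Conversely, let $u>x_{new}$ and $M=h_\ell(u)/\psi_*(u)$, and suppose that $h_\ell(b)>M\psi_*(b)$ for some $0<b<x_{new}$. Then

$$d_-h_\ell(b)+d_+h_\ell(u)>M\big(d_-\psi_*(b)+d_+\psi_*(u)\big)=M.\tag{2.13}$$

In this case the two-sided rule is strictly better than waiting for $u$.

### 2.4 Thinning Without a Fixed Cost

**Corollary 2.7.** *Assume Conditions 1.1 and 1.2, except that $c=0$. Let $\ell=-c_0$ and $\mathcal Y=[\underline y,\bar y]$, and suppose that $\partial_y\psi_y(x)$ exists and is jointly continuous. The value of a thinned stand of size $x\le x_c$ is $A(y)\psi_y(x)$, where $A$ is the unique solution of*

$$A'(y)=\max_{x_c\le z\le\bar x}\frac{p(z)-A(y)\,\partial_y\psi_y(z)}{\psi_y(z)},\qquad A(\underline y)=\max_{v\ge x_c}\frac{\underline yp(v)-c_0}{\psi_{\underline y}(v)}.\tag{2.14}$$

*Proof.* The payoff of a policy is the limit of the payoffs of its truncations after $n$ interventions. A fixed cost $c$ lowers the truncated payoff by at most $nc$. So the value for $c=0$ is the limit of the values as $c\downarrow0$. By Theorem 2.2 it equals $A(y)\psi_y(x)$, where $A(y)$ is the supremum of $J_{-c_0}$, with $c=0$, over all schedules. Schedules with levels at most $\bar x$ give the same supremum.

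Write the right side of the differential equation as $N(y,A(y))$. The function $N$ is continuous and uniformly Lipschitz in its second argument, so (2.14) has a unique solution $a$. For each $z\in[x_c,\bar x]$, the map $y\mapsto a(y)\psi_y(z)-yp(z)$ is nondecreasing and at least $-c_0$. Thus (2.2) gives $A\le a$.

Conversely, (2.2) gives

$$A(y+\varepsilon)\psi_{y+\varepsilon}(z)\ge\varepsilon p(z)+A(y)\psi_y(z).$$

Since $A$ is bounded, $A(y+\varepsilon)\ge A(y)+\varepsilon N(y,A(y))-o(\varepsilon)$ uniformly in $y$. For a constant $C$, it follows that

$$(a-A)(y+\varepsilon)\le(1+C\varepsilon)(a-A)(y)+o(\varepsilon).$$

Iterating from $A(\underline y)=a(\underline y)$ and letting $\varepsilon\to0$ gives $A=a$. $\square$

### 2.5 Examples

*Mean-reverting growth.* Take

$$\mu(x,y)=\bar\mu(1-\gamma(y)x),\qquad\sigma(x,y)=\bar\sigma\sqrt x,\qquad 2\bar\mu\ge\bar\sigma^2.$$

Let $\gamma$ be continuous, nondecreasing and convex, with $0<\gamma\le\alpha/\bar\mu$. Appendix B shows that Condition 1.2 holds. The values $\gamma=1/100$ and $\gamma=1/120$ used in [9] lie in this range, since $\alpha/\bar\mu=0.03$ there. The functions $\psi_y$ grow faster than every polynomial. Subject to Condition 1.1(b), Theorem 2.4 therefore covers the sigmoid prices of [9].

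*A closed form.* A geometric Brownian motion with volatility $\bar\sigma$ and drift rate $\alpha/k-\bar\sigma^2(k-1)/2$ has increasing fundamental solution $x^k$. Take $\psi_y(x)=x^y$, $x_c=1$, $p(x)=\log x$ and $c=c_0=0$. Then $\rho_y(x)=y/x$, so Condition 1.2 holds.

The maximizer in (2.14) is $z=e^{t/y}$, where $t=t(y)\in(0,1)$ solves $A=(1-t)e^{-t}$. The equation becomes $(t-2)t'/t^2=1/y$. Hence

$$t\,e^{2/t}/y\ \text{ is constant},\qquad A(\underline y)=1/e.$$

Consequently $A(\bar y)\to1$ as $\bar y/\underline y\to\infty$. Harvesting without further thinning gives $1/e$ at every density. So the further thinnings can multiply the value of the thinned stand by a factor arbitrarily close to $e$.

*The lower trigger is needed.* Use the model of [9], with $dX=\bar\sigma^2X\,dt+\bar\sigma X\,dW$ in both phases and $\alpha=3\bar\sigma^2$. The increasing fundamental solution is $x^2$. Let $x_{new}=x_c=1$, let $\pi$ be the point mass at $1$, and take

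$$g_1(x)=24(x-1)^+-4,\qquad g_2(x)=36(x-1).\tag{2.15}$$

All hypotheses of [9] hold. The maximum of $g_2(v)/v^2$ is $9$, so $h_{-c_0}=g_1+9$. Formula (2.9) of [9] gives $144/19$, attained at $u=19/12$. However,

$$h_{-c_0}(1/2)=5>\tfrac{144}{19}\cdot\tfrac14 .$$

By (2.13), $V^w>144/19$. Theorems 2.3 and 2.6 of [9] thus need an extra hypothesis such as the one in Remark 2.6. The gap there is the restriction of the supremum in the upper bound to $u\ge x_{new}$.

## 3 The Faustmann Rotation Problem

### 3.1 Reduction to a Single Cycle

A Faustmann policy is a sequence of policies for single cycles, each starting at the preceding harvest time and allowed to depend on the past. Its payoff is the upper limit, as $n\to\infty$, of the expected discounted payoff of the first $n$ cycles. Repeating a level rule with $Q<1$ earns $r/(1-Q)$. Put

$$R=\sup\Big\{\frac r{1-Q}:\ (b,u,s)\text{ is a level rule with }Q<1\Big\}.\tag{3.1}$$

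By (2.1) and (2.9), $R$ is determined by a deterministic optimization problem.

**Theorem 3.1.** *Assume Conditions 1.1 and 1.2. If $\pi$ is the point mass at $x_c$, assume also that $g_1(x_{new})+\bar yp(x_c)<c_0$. Then $0<R<\infty$.*

*If (I) holds with $\ell=R-c_0$, or if (II) holds, then $V^f=R$. The supremum in (3.1) is then attained, and repeating a maximizing level rule is optimal among all policies. These conclusions persist when harvesting is permitted at every size, provided (2.12) holds with $\ell=R-c_0$.*

*Proof.* We first show that there is $Q_0<1$ such that every level rule with $Q>Q_0$ has $r<0$. If $\pi$ is not the point mass at $x_c$, then $Q\le\Psi<1$ and there is nothing to prove.

Otherwise $\Psi=1$. Consider a sequence of level rules with $Q\to1$. Then $d_-+d_+\to1$ and $q(s)\to1$. Since $q(s)\le1/\psi_{\underline y}(v)$, we have $v\to x_c$. All levels of $s$ lie in $[x_c,v]$, so

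$$\limsup J_{-c_0}(s)\le\bar yp(x_c)-c_0.$$

Also $\theta\to0$ in probability, and hence $X(\theta-)\to x_{new}$ in probability. For each $\varepsilon>0$ there is a constant $C$ with $g_1\le(g_1\wedge C)+\varepsilon\psi_*$. Bounded convergence therefore gives

$$\limsup E[e^{-\alpha\theta}g_1(X(\theta-))]\le g_1(x_{new}).$$

Thus $\limsup r<0$, which proves the claim. Since $r$ is bounded above, $R<\infty$. Condition 1.1(b) gives a rule with $r>0$, so $R>0$.

Now apply (2.11) with $\ell=R-c_0$. The value of a single cycle with an extra payment $R$ at harvest is $\max(r+QR)$. Every level rule has $r+QR\le R$. This follows from the definition of $R$ if $Q<1$, and from $r<0$ if $Q=1$. Along a maximizing sequence for (3.1),

$$r+QR-R=(1-Q)\Big(\frac r{1-Q}-R\Big)\longrightarrow0.$$

Hence $\max(r+QR)=R$. A maximizing rule has $Q<1$ and $r/(1-Q)=R$, so $V^f\ge R$.

For an arbitrary policy, let $\eta_n$ be the $n$th harvest time, with $\eta_0=0$. Let $C_n$ be the payoff of the $n$th cycle, discounted to time $0$. Applying the single-cycle bound conditionally at $\eta_{n-1}$ gives

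$$E[C_n]+R\,E[e^{-\alpha\eta_n}]\le R\,E[e^{-\alpha\eta_{n-1}}].$$

Summing, and using $R>0$, we find $\sum_{j\le n}E[C_j]\le R$ for every $n$. Thus $V^f=R$. The last assertion follows from Remark 2.5. $\square$

### 3.2 Examples

In the mean-reverting model of Section 2.5, (II) holds for every nondecreasing concave $p\in C^1[x_c,\infty)$; see Appendix B. For these prices, Theorem 3.1 places no bound on the land value $R$.

For the data (2.15), formula (3.1) of [9] is the supremum of

$$\frac{g_1(u)v^2+g_2(v)}{u^2v^2-1},\qquad u,v\ge1,\ uv>1 .$$

We have $g_2(v)+9\le12v^2$ and $g_1(u)+12\le9u^2$ on this range, with equality at $v=3/2$ and $u=4/3$. So this supremum is $9$.

Keep these two levels and add the lower trigger $b=1/2$. Since $g_1(1/2)+12=8>9/4$, the calculation in (2.13) gives $r+9Q>9$. Hence $V^f>9$, and the lower trigger is also needed in Theorem 3.1 of [9].

## 4 Concluding Remarks

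Under Conditions 1.1 and 1.2, the number, timing and intensity of the thinnings in one cycle are all determined by a deterministic optimization problem. Theorem 2.2 shows that the schedule can be fixed in advance, even though the manager could revise it after observing the growth of the stand.

Several cases remain outside these results. We have not treated an exit boundary at $0$, which [9] allows, or thinned stands that start above $x_c$. For several densities, the Faustmann problem is left open when neither (I) nor (II) holds. Theorem 3.1 also retains the minimum harvest size unless (2.12) is satisfied.

## Appendix A The Role of Convexity

Take $\ell=-c_0$ and $\mathcal Y=\{y_1,y_2,y_3\}$ with $y_1>y_2>y_3$. Write $\psi_i=\psi_{y_i}$. Suppose that $\rho_y$ is nondecreasing in $y$, and that $\psi_1/\psi_2$ and $\psi_2/\psi_3$ tend to infinity.

**Proposition A.1.**

(a) *If $y\mapsto\rho_y(x_c)$ is not convex, there are $c=c_0>0$ and a bounded continuous $p\ge0$, with $y_3p>c_0$ somewhere, such that no ordered schedule attains the maximum of $J_{-c_0}$ over all schedules from $y_1$.*

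(b) *There is such a model, with geometric Brownian growth and nondecreasing $p$, in which some policy from $(x_c,y_1)$ earns strictly more than the best ordered schedule.*

Since $x_c$ is arbitrary, part (a) shows that, within this class of dynamics, convexity at every size is necessary for the last assertion of Theorem 2.2 to hold for all data.

*Proof.* Let $c=c_0=\varepsilon$ and $y_4=0$. Put $f_1=\psi_1$, $f_2=(1-\varepsilon)\psi_2$, $f_3=\psi_3$, $f_4=0$, and

$$T_{ij}=\frac{f_i-f_j+\varepsilon}{y_i-y_j}\quad(i<j),\qquad T=\min_{i<j}T_{ij}.$$

Suppose that $p\le T$. By (2.2), for every schedule from $y_1$, the difference $1-J_{-c_0}(s)$ is a combination with positive weights of the numbers $T_{ij}-p$. There is one term for each step $y_i\to y_j$, evaluated at the level of that step.

(a) The failure of convexity implies $\rho_{y_2}(x_c)>\rho_{y_3}(x_c)$. Hence $(\psi_2-1)/(\psi_3-1)$ has infimum greater than $1$ on $(x_c,\infty)$. For small $\varepsilon$, it follows that $T_{23}$ vanishes at $x_c$ and is positive afterwards. The other $T_{ij}$ are positive throughout.

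When $\varepsilon=0$, the failure of convexity makes $T_{12}$ the strict minimum at some $u$ just above $x_c$. The growth assumption makes $T_{34}$ the strict minimum at some large $v$. Both properties persist for small $\varepsilon>0$.

Choose a bounded continuous $p$ with $0\le p\le T$ and $p=T$ exactly at $x_c$, $u$ and $v$. Then $y_3p(v)>c_0$. The maximum of $J_{-c_0}$ is $1$, and the only maximizer is the unordered schedule $(u,y_2;x_c,y_3;v)$.

(b) Take $x_c=1$, $(y_1,y_2,y_3)=(10,4,1)$ and $(\psi_1,\psi_2,\psi_3)=(x^4,x^3,x^2)$. Direct evaluation at $\varepsilon=0$ shows that the strict minimum is $T_{12}$ at $3/2$, $T_{23}$ at $3$, and $T_{34}$ at $5$. Fix $\varepsilon>0$ so small that this persists and all $T_{ij}$ are strictly increasing. Let $p=T\wedge T(5)$. Then $p(1)=T_{23}(1)=0$, and the ordered schedule $s=(3/2,4;\,3,1;\,5)$ has the maximal value $J_{-c_0}(s)=1$.

Replace $p$ by $p\vee\zeta$, with $\zeta>0$ small. This changes the price only on an interval that shrinks to $\{1\}$ as $\zeta\to0$. An ordered schedule whose first level lies beyond that interval is unaffected. Any other ordered schedule had value at most $1-\varepsilon/2$, because $(y_1-y_j)T_{1j}(1)\ge\varepsilon$, and it gains at most $10\zeta$. So the best ordered schedule still has value $1$.

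Now modify $s$ by making the second thinning on exit from $(1,3)$. We have $p=T_{23}$ at both endpoints, and $e^{-\alpha t}f_2(X(t))$ is a bounded martingale until this exit. The modified policy therefore earns $1$ under $p$. Under $p\vee\zeta$ it earns strictly more, since exit at $1$ has positive probability. $\square$

## Appendix B The Mean-Reverting Model

Put $\kappa=2\bar\mu/\bar\sigma^2$ and $\nu=\alpha/\bar\mu$, and regard $\gamma\in(0,\nu]$ as a parameter. Up to normalization, the increasing fundamental solution is the Kummer function

$$\psi(x)=\sum_{k\ge0}\frac{(\kappa x)^k}{k!}\prod_{j=0}^{k-1}\frac{\nu+j\gamma}{\kappa+j}.\tag{B.1}$$

It is entire in $(x,\gamma)$. With $\beta(x)=\kappa(1/x-\gamma)$, it satisfies $\psi''+\beta\psi'=\kappa\nu\psi/x$. Thus $\rho=\psi'/\psi$ satisfies

$$\rho'+\rho^2+\beta\rho=\kappa\nu/x.$$

Let dots denote derivatives in $\gamma$, and let $I=\psi^2x^\kappa e^{-\kappa\gamma x}$, so that $I'/I=2\rho+\beta$. Differentiating the equation for $\rho$ once and twice in $\gamma$ gives

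$$(I\dot\rho)'=\kappa\rho I,\qquad \big(I(\kappa-\dot\rho)\big)'=\kappa(\rho+\beta)I,\qquad (I\ddot\rho)'=2\dot\rho(\kappa-\dot\rho)I.\tag{B.2}$$

Each differentiated product vanishes at $x=0$.

Clearly $\rho+\beta>0$ on $(0,1/\gamma]$. Moreover,

$$\big(\psi(\rho+\beta)\big)'=\kappa\psi\,\frac{\nu x-1}{x^2}\ge0\qquad\text{for }x\ge1/\nu .$$

Since $1/\nu\le1/\gamma$, we conclude that $\rho+\beta>0$ everywhere. The three identities in (B.2) now give, in turn, $\dot\rho>0$, $\dot\rho<\kappa$ and $\ddot\rho>0$. Composing with a nondecreasing convex $\gamma(y)$ proves Condition 1.2.

For (II), note that the coefficients in (B.1) are positive, so $\psi'$ is increasing. Hence $p'/\psi'$ is nonincreasing when $p$ is nondecreasing and concave. For $\gamma_1\ge\gamma_2$, the ratio of the corresponding coefficients in (B.1) is nondecreasing in $k$. The quantity $x\psi''/\psi'$ is the mean of $k-1$ under weights proportional to the terms of the series for $\psi'$. It is therefore at least as large for $\gamma_1$ as for $\gamma_2$. This shows that $\psi_y'/\psi_m'$ is nondecreasing for $m<y$.

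## References

[1] L.H.R. Alvarez, A class of solvable impulse control problems, *Appl. Math. Optim.*, **49** (2004), 265–295.

[2] M. Beibel and H.R. Lerche, A new look at optimal stopping problems related to mathematical finance, *Statist. Sinica*, **7** (1997), 93–108.

[3] A.N. Borodin and P. Salminen, *Handbook of Brownian Motion – Facts and Formulae*, 2nd ed., Birkhäuser, Basel, 2002.

[4] R. Carmona and S. Dayanik, Optimal multiple stopping of linear diffusions, *Math. Oper. Res.*, **33** (2008), 446–460.

[5] S. Christensen and P. Salminen, Impulse control and expected suprema, *Adv. Appl. Probab.*, **49** (2017), 238–257.

[6] H.R. Clarke and W.J. Reed, The tree-cutting problem in a stochastic environment, *J. Econ. Dyn. Control*, **13** (1989), 569–595.

[7] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.*, **107** (2003), 173–212.

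[8] E. Ekström, Y. Kitapbayev, A. Milazzo and T. Tolonen-Weckström, An irreversible investment problem with a learning-by-doing feature, arXiv:2406.16493.

[9] K.L. Helmes and R.H. Stockbridge, Thinning and harvesting in stochastic forest models, *J. Econ. Dyn. Control*, **35** (2011), 25–39.

[10] K.L. Helmes, R.H. Stockbridge and C. Zhu, Long-term average impulse and singular control of a growth model with two revenue sources, arXiv:2601.09646.

[11] T. Koch and T. Vargiolu, Optimal installation of solar panels with price impact: a solvable singular stochastic control problem, arXiv:1911.04223.

[12] P. Loisel, Faustmann rotation and population dynamics in the presence of a risk of destructive events, arXiv:1302.3503.

[13] R.A. Miller and K. Voltaire, A stochastic analysis of the tree paradigm, *J. Econ. Dyn. Control*, **6** (1983), 371–386.

[14] J.K.-H. Quah and B. Strulovici, Comparative statics, informativeness, and the interval dominance order, *Econometrica*, **77** (2009), 1949–1992.

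[15] H. Scarf, The optimality of $(S,s)$ policies in the dynamic inventory problem, in *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960, 196–202.

[16] S. Sødal, The stochastic rotation problem: A comment, *J. Econ. Dyn. Control*, **26** (2002), 509–515.

[17] T. Tolonen-Weckström, Learning from the past in an irreversible investment problem, arXiv:2508.21731.

[18] Y. Willassen, The stochastic rotation problem: A generalization of Faustmann's formula to stochastic forest growth, *J. Econ. Dyn. Control*, **22** (1998), 573–596.
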